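# The Price of Estimating a Quantile and Its Sensitivity with One Statistic

Claude

*Autonomous unpublished manuscript*

An infinitesimal-perturbation-analysis (IPA) estimator of a quantile sensitivity is the pathwise derivative of a quantile estimator. We determine how accurate this derivative can be when the quantile estimator must itself be accurate. The quantile estimator may be any locally Lipschitz function of $n$ i.i.d. simulation outputs. Errors are worst-case root-mean-square errors under a uniform version of the smoothness conditions of Hong (2009). The best rate of the derivative is $n^{-1/3}$ if the quantile estimator must be no worse than the sample quantile, and $n^{-3/8}$ if it must converge at rate $n^{-1/2}$. The rate $n^{-2/5}$ of kernel methods is available only if the quantile estimator slows to $n^{-2/5}$ as well. We find the whole trade-off, up to constants, for every integer order of smoothness $s\ge2$. For monotone, translation-equivariant estimators, the same three rates are optimal even on an explicit one-parameter family of smooth linear portfolios. On this family, no such estimator that is twice continuously differentiable and as accurate as the sample quantile has a second derivative that is uniformly consistent in mean square.

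*Subject classifications:* simulation: perturbation analysis; quantile; value-at-risk; minimax lower bounds.

## 1. Introduction

A program that minimizes a value-at-risk, or enforces a chance constraint, from simulated data needs the value and the gradient of a quantile at each trial point. The two estimates are often tied together. Line searches and trust-region methods presume that the gradient is the derivative of the value, and automatic differentiation produces only such pairs.

Hong (2009) shows that the obvious pair fails: the sample quantile converges at rate $n^{-1/2}$, but its pathwise derivative is in general inconsistent. His remedy amounts to differentiating an average of batch quantiles. With batches of size $m$, the derivative has bias $O(1/m)$ and variance $O(m/n)$, which balance at the rate $n^{-1/3}$. At that batch size, however, the averaged quantile typically has a bias of order $n^{-1/3}$ too. The gradient has been repaired at the expense of the value.

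We ask how much of this expense is due to batching, and how much must be paid by every statistic that one might differentiate.

### 1.1. Literature Review

Liu and Hong (2009) improve the rate for quantile sensitivities to $n^{-2/5}$ by kernel regression; see also Gouriéroux et al. (2000). Jiang and Fu (2015) simplify the analysis of the IPA estimators. Conditional Monte Carlo (Fu et al. 2009) can reach $n^{-1/2}$ by using the internal structure of the model. Mausser (2003) uses weighted order statistics to compute risk contributions, and Peña-Ordieres et al. (2020) pass a smooth quantile estimator and its exact derivatives to a nonlinear programming solver. We know of no lower bound that links the accuracy of such derivatives to the accuracy of the quantile estimator.

Slight smoothing is known to improve the sample quantile at second order (Reiss 1980, Azzalini 1981, Falk 1984). Golubev and Levit (1996) prove second-order minimax bounds for distribution functions. Our upper bounds combine calculations of the Azzalini–Falk type with the regression estimator of Yang (1981). We prove them here because we need uniformity.

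Whether one estimator can serve two purposes is the plug-in question of Bickel and Ritov (2003). For a distribution function and its density, first-order efficiency and the minimax rate are compatible (Giné and Nickl 2009). We find that the analogue fails for a quantile and its sensitivity.

The work closest in method concerns the expected squared gradient of an estimator with respect to the data. Li and Zhao (2023) and García Trillos et al. (2025) bound it from below for unbiased estimators by the Wasserstein–Cramér–Rao inequality. Jaffe et al. (2026) study its trade-off with the variance. That theory treats parametric families, where both quantities can be of order $1/n$. Our Inequality (11) is an integrated form of the Wasserstein–Cramér–Rao argument. To use it for quantiles, we must first show that an estimator with a small excess risk has a small bias (Lemmas 3 and 4).

### 1.2. Contributions and Organization

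Let $\delta\ge0$ be the amount by which the mean square error (MSE) of a quantile estimator may exceed that of the sample quantile. In §2, we define classes of models with smoothness $s\ge2$, where $s=2$ corresponds to Hong's conditions. In §§3 and 4, we show that the least worst-case MSE of the IPA derivative, over all locally Lipschitz statistics of the outputs, has the order

$$
n^{-1}\big(\delta+n^{-2s/(2s-1)}\big)^{-1/(2s)}+n^{-2s/(2s+1)} .
$$

In §5, we show that monotone, translation-equivariant statistics obey the bound for $s=2$ even on a smooth one-parameter family of portfolios. We also find the exact constant on that family when $n^{-4/3}\ll\delta\ll n^{-4/5}$. In §6, we treat their higher derivatives. The optimal root-mean-square rates for $s=2$ are as follows. The last column refers to twice continuously differentiable statistics in the setting of §5.

| Requirement on the quantile estimator | $\delta$ | First derivative | Second derivative |
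|---|---|---|---|
| No worse than the sample quantile | $0$ | $n^{-1/3}$ | $1$ |
| Error $O(n^{-1/2})$ | $1/n$ | $n^{-3/8}$ | $n^{-1/8}$ |
| Error $O(n^{-2/5})$ | $n^{-4/5}$ | $n^{-2/5}$ | $n^{-1/5}$ |

Section 7 shows that the mean-square criterion is essential for general statistics, but not for first derivatives of monotone equivariant ones. Section 8 concludes.

## 2. Problem Definition

Fix $\alpha\in(0,1)$. A model is a simulation output $h(\theta,X)$, where $X$ is random and $\theta$ ranges over an open interval containing $0$. Let $F(t;\theta)$ be its distribution function and $q_\alpha(\theta)$ its $\alpha$-quantile. We work at $\theta=0$ and write

$$Y=h(0,X),\qquad D=\partial_\theta h(0,X),\qquad q=q_\alpha(0),\qquad q'=q_\alpha'(0).$$

**Assumption 1.** *The output is Lipschitz in $\theta$ with an integrable Lipschitz constant. For each $\theta$, it is differentiable w.p.1 and has a density $f(t;\theta)$. Near the quantile, $f$ is positive and continuous in $t$, $\mathrm E[\partial_\theta h\mid h=t]$ is continuous in $t$, and $\partial_\theta F$ exists and is jointly continuous.*

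Let $Q$ be the quantile function of $Y$, and let $G(u)=\mathrm E[D\mid Y=Q(u)]$. Under Assumption 1, Theorem 2 of Hong (2009) states that $q'=G(\alpha)$.

Fix an integer $s\ge2$, a constant $M$, and an interval $J=[\alpha-\rho,\alpha+\rho]\subset(0,1)$.

**Assumption 2.** *We have $\mathrm EY^2\le M$ and $\mathrm ED^2\le M$. On $J$, the functions $Q$ and $G$ and their first $s$ derivatives exist and are bounded by $M$, $Q'\ge1/M$, and $\mathrm E[D^2\mid Y=Q(u)]\le M$. If $s=2$, then also $|Q''(u)-Q''(\alpha)|\le Q'(\alpha)$ on $J$.*

Let $\mathcal M_s$ be the class of models that satisfy both assumptions. For $s=2$, Assumption 2 is a uniform version of the conditions in Hong's Lemmas 2 and 3. Its last clause quantifies his requirement that the derivative of the density be continuous at $q$. We take $\rho$ sufficiently small and $M$ sufficiently large, with thresholds that depend only on $\alpha$ and $s$.

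Let $(Y_i,D_i)$, $i\le n$, come from i.i.d. runs, and let $\mathbf Y=(Y_1,\dots,Y_n)$. A *statistic* is a locally Lipschitz function $T:\mathbb R^n\to\mathbb R$. It may also depend measurably on a random seed that is independent of the runs and does not vary with $\theta$. Because $\mathbf Y$ has a density, Rademacher's theorem shows that the *IPA derivative*

$$
T'=\frac{d}{d\theta}T\big(h(\theta,X_1),\dots,h(\theta,X_n)\big)\Big|_{\theta=0}=\sum_{i=1}^n\partial_iT(\mathbf Y)\,D_i
$$

exists w.p.1. Both of Hong's estimators have this form.

Let $\hat q=Y_{(\lceil n\alpha\rceil)}$ be the sample quantile. For a class $\mathcal M$, define

$$
\Delta(T;\mathcal M)=\sup_{\mathcal M}\big\{\mathrm E(T-q)^2-\mathrm E(\hat q-q)^2\big\},\qquad
\mathcal R(T;\mathcal M)=\sup_{\mathcal M}\mathrm E(T'-q')^2 .
$$

We seek the least $\mathcal R$ subject to $\Delta\le\delta$. The answer involves the two lengths

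$$
\ell=n^{-1/(2s-1)},\qquad \beta=(\delta+\ell^{2s})^{1/(2s)} .
$$

Note that $\beta\ge\ell$, $\ell/n=\ell^{2s}$, and $n^{-3/2}=o(\ell^{2s})$.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and

$$z=\Phi^{-1}(\alpha),\qquad \sigma^2=\alpha(1-\alpha),\qquad v_0=\sigma^2/\varphi(z)^2 .$$

We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. All statements are for sufficiently large $n$. This threshold, the positive constants $c$ and $C$, and the constants in $O(\cdot)$ do not depend on $T$, $\delta$, or the model.

## 3. A Kernel-Weighted IPA Estimator

Let $p_j=j/(n+1)$ and $x_j=p_j-\alpha$. Write $Y_{(j)}=Q(U_{(j)})$, where the $U_{(j)}$ are uniform order statistics. Let $D_{[j]}$ be the derivative from the run that produced $Y_{(j)}$.

**Lemma 1.** *Let $T=t_0+\sum_jw_jY_{(j)}$ with nonrandom coefficients, where $\sum_j|w_j|\le C$ and $w_j=0$ for $|x_j|>\rho/2$. Put*

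$$a_j=w_jQ'(p_j),\quad B=t_0+\sum_jw_jQ(p_j)-q,\quad V=\sum_{j,k}a_ja_k(p_j\wedge p_k-p_jp_k).$$

*Then, uniformly over $\mathcal M_s$,*

$$
\mathrm E(T-q)^2=B^2+V/n+O(|B|/n+n^{-3/2}),\tag{1}
$$

$$
\mathrm E(T'-q')^2=\sum_jw_j^2\,\mathrm E\operatorname{Var}(D_{[j]}\mid\mathbf Y)+O\Big(\Big[\sum_jw_jG(p_j)-q'\Big]^2+\frac1n\Big),\tag{2}
$$

*and $\mathrm E\operatorname{Var}(D_{[j]}\mid \mathbf Y)\le C$ whenever $w_j\neq0$.*

**Proof.** Let $|x_j|\le\rho/2$. The density of $U_{(j)}$ at $u$ is $n\Pr\{\mathrm{Bin}(n-1,u)=j-1\}$. By Hoeffding's inequality, it is at most $ne^{-cn}$ outside $J$. Together with Assumption 2, this proves the last claim.

On $J$, we use Taylor's theorem and $\mathrm E(U_{(j)}-p_j)^4\le Cn^{-2}$. Outside $J$, we use the density bound and $\int Q^2,\int G^2\le M$. For $H=Q$ or $G$, we obtain

$$
\big\|H(U_{(j)})-H(p_j)-H'(p_j)(U_{(j)}-p_j)\big\|_2\le C/n .
$$

The linear terms have mean zero, and $\operatorname{Cov}(U_{(j)},U_{(k)})=(p_j\wedge p_k-p_jp_k)/(n+2)$. Taking $H=Q$ gives (1).

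Next, $T'=\sum_jw_jD_{[j]}$. Given $\mathbf Y$, the $D_{[j]}$ are independent with means $G(U_{(j)})$. Taking $H=G$ gives (2). □

In particular, with $v=\sigma^2Q'(\alpha)^2$,

$$
\mathrm E(\hat q-q)^2=v/n+O(n^{-3/2}).\tag{3}
$$

We need an even Lipschitz kernel $K$, supported in $[-1,1]$, such that $\int K=1$, $\int x^iK=0$ for $1\le i<s$, and

$$
\gamma=\frac12\iint|x-y|K(x)K(y)\,dx\,dy>0 .
$$

For $s=2$, take the Epanechnikov kernel $K(x)=\frac34(1-x^2)_+$. It has $\gamma=9/35$ and $\int|x|K=3/8$. For $s\ge3$, let $K_0$ be the triangular density on $[-1/s,1/s]$, and define $K$ through its Fourier transform, $\hat K=1-(1-\hat K_0)^s$. Then $K$ is a linear combination of the first $s$ convolution powers of $K_0$, and the required moments vanish. Because $0\le\hat K\le1$, we have $\gamma=(2\pi)^{-1}\int(1-\hat K^2)\omega^{-2}d\omega>0$.

Let $T_b=\sum_jw_jY_{(j)}$, where $w_j=K(x_j/b)/\sum_kK(x_k/b)$.

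**Lemma 2.** *If $n^{-1/2}\le b\le n^{-1/(2s+1)}$, then*

$$
\Delta(T_b;\mathcal M_s)\le-cb/n+C(b^{2s}+n^{-3/2}),\qquad \mathcal R(T_b;\mathcal M_s)\le C/(nb).
$$

**Proof.** For any fixed Lipschitz function $H$, a Riemann sum gives $\sum_jw_jH(x_j/b)=\int KH+O(1/(nb))$. Hence $\sum_jw_jx_j^i=O(1/n)$ for $1\le i<s$. By Taylor's theorem, both $B$ and $\sum_jw_jG(p_j)-q'$ are $O(b^s+1/n)$. Because $\sum_jw_j^2\le C/(nb)$ and $b^{2s}\le1/(nb)$, Equation (2) gives the second claim.

Let $A_0=\sum_ja_j$ and $A_1=\sum_ja_jx_j$. The identity $x\wedge y=(x+y-|x-y|)/2$ yields

$$
V=\sigma^2A_0^2+(1-2\alpha)A_0A_1-A_1^2-\frac12\sum_{j,k}a_ja_k|x_j-x_k| .
$$

Since $1/n\le b^2$, we have $A_1=O(b^2)$, and the last term equals $-\gamma Q'(\alpha)^2b+O(b^2)$.

If $s\ge3$, then $A_0=Q'(\alpha)+O(b^2)$. If $s=2$, the last clause of Assumption 2 gives $|A_0-Q'(\alpha)|\le\frac38Q'(\alpha)b+O(1/n)$. Using $\sigma^2\le1/4$, we then get

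$$\sigma^2A_0^2\le v+\tfrac3{16}Q'(\alpha)^2b+O(b^2),$$

and $3/16<9/35$. In both cases,

$$V\le v-cb.\tag{4}$$

Equations (1), (3), and (4) give the first claim. □

**Theorem 1.** *For every $\delta\ge0$, there is a bandwidth $b$ such that $\Delta(T_b;\mathcal M_s)\le\delta-c\ell^{2s}$ and*

$$
\mathcal R(T_b;\mathcal M_s)\le C\Big(\frac1{n\beta}+n^{-2s/(2s+1)}\Big).
$$

**Proof.** Take $b=c_1\min\{\beta,n^{-1/(2s+1)}\}$ with $0<c_1\le1$. Then $c_1\ell\le b\le c_1\beta$. Lemma 2 gives the bound on $\mathcal R$, and

$$
\Delta\le-cc_1\ell^{2s}+Cc_1^{2s}(\delta+\ell^{2s})+o(\ell^{2s}),
$$

where $c$ and $C$ do not depend on $c_1$. It remains to choose $c_1$ small. □

## 4. A Lower Bound for All IPA Estimators

All of our test models have the form

$$
h(\theta,X)=Z+\varepsilon k(Z)+\theta\,[\varepsilon_0k(Z)+W],\qquad|\theta|<1,\quad|\varepsilon|,|\varepsilon_0|\le1.\tag{5}
$$

Here $k$ is smooth and bounded with $|k'|\le1/4$, the variable $Z$ has a positive, bounded, continuous density, and $W$ is an independent standard normal variable. Given $W$, the output is a smooth function of $Z$ with derivative at least $1/2$. A change of variables and dominated convergence therefore verify Assumption 1.

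Let $\mathbf Y^\varepsilon$ have coordinates $Z_i+\varepsilon k(Z_i)$. For each $\varepsilon$, the statistic $T$ is differentiable at $\mathbf Y^\varepsilon$ w.p.1. The map $\varepsilon\mapsto T(\mathbf Y^\varepsilon)$ is Lipschitz, so Fubini's theorem gives

$$
T(\mathbf Y^{\varepsilon_2})-T(\mathbf Y^{\varepsilon_1})=\int_{\varepsilon_1}^{\varepsilon_2}\sum_i\partial_iT(\mathbf Y^\varepsilon)\,k(Z_i)\,d\varepsilon\quad\text{w.p.1.}\tag{6}
$$

We use two perturbations. The first reweights the law of $Z$ so that variance consumes almost all of the permitted MSE, which leaves little room for bias. The second moves the few outputs that lie near the quantile. A nearly unbiased statistic has to follow them, and so it must have a large gradient.

For the first perturbation, let $S:\mathbb R\to[0,1]$ be smooth, with $S=0$ on $(-\infty,-1]$ and $S=1$ on $[1,\infty)$. For a small constant $\kappa\le1/2$, put

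$$
\xi(y)=S\Big(\frac{y-z}{\ell}\Big)-\int S\Big(\frac{x-z}\ell\Big)\varphi(x)\,dx,\qquad
\varphi_\tau=(1+\tau\xi)\varphi,\qquad|\tau|\le\tau_0=\kappa\ell^{s-1}.
$$

Let $\Phi_\tau$ be the distribution function of $\varphi_\tau$, and let $z_\tau$ be its $\alpha$-quantile. Because $|\Phi(z_\tau)-\alpha|\le\kappa\ell$, we have $|z_\tau-z|\le\ell/4$ when $\kappa$ is small.

For the second perturbation, let $\ell\le b\le1$ and

$$k_b(y)=\kappa b^s\chi\big((y-z)/b\big).$$

Consider the models (5) with $Z\sim\varphi_\tau$, $k=k_b$, $\varepsilon\in[0,1]$, and $\varepsilon_0=0$.

The functions $\Phi_\tau-\Phi$ and $k_b$, with their first $s$ derivatives, are $O(\kappa)$. Hence $Q=(\mathrm{id}+\varepsilon k_b)\circ\Phi_\tau^{-1}$ is within $O(\kappa)$ of $\Phi^{-1}$ in $C^s(J)$. Moreover, $D=W$ and $G=0$. For small $\rho$ and large $M$, the unperturbed model satisfies Assumption 2 with strict inequalities. We can therefore fix $\kappa$ so that all of these models belong to $\mathcal M_s$. Since $k_b$ is constant near $z_\tau$, they satisfy

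$$
q=z_\tau+\varepsilon\kappa b^s,\qquad v=\frac{\sigma^2}{\varphi_\tau(z_\tau)^2}=v_0+O(\ell),\qquad
\mathrm E(T'-q')^2=\mathrm E|\nabla T(\mathbf Y^\varepsilon)|^2 .\tag{7}
$$

Give $\tau$ the prior density $\tau_0^{-1}\cos^2(\pi\tau/(2\tau_0))$, and let $\bar{\mathrm E}$ denote the joint expectation.

**Lemma 3.** *There is a constant $C_1$ such that, if $\Delta(T;\mathcal M_s)\le\delta$, then for all $b\in[\ell,1]$ and $\varepsilon\in[0,1]$,*

$$
\big|\bar{\mathrm E}[T(\mathbf Y^\varepsilon)-z_\tau]-\varepsilon\kappa b^s\big|\le C_1\beta^s .
$$

**Proof.** The function $\xi$ is bounded by one and is within $O(\ell)$ of $1_{\{y>z\}}-(1-\alpha)$ in $L^1(\varphi)$. Therefore, the derivative of the quantile and the Fisher information are

$$
\frac{dz_\tau}{d\tau}=-\frac{\int_{-\infty}^{z_\tau}\xi\varphi}{\varphi_\tau(z_\tau)}=\frac{\sigma^2}{\varphi(z)}+O(\ell),\qquad
I(\tau)=\int\frac{\xi^2\varphi}{1+\tau\xi}=\sigma^2+O(\ell).
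$$

The Fisher information of the prior is $\pi^2/\tau_0^2=\pi^2\kappa^{-2}n\ell$. By the van Trees inequality (Gill and Levit 1995), every function $U$ of $Z_1,\dots,Z_n$ and the seed satisfies

$$
\bar{\mathrm E}(U-z_\tau)^2\ge\frac{(\bar{\mathrm E}\,dz_\tau/d\tau)^2}{n\bar{\mathrm E}I(\tau)+\pi^2/\tau_0^2}\ge\frac{v_0}n-C\ell^{2s}.\tag{8}
$$

Let $B$ be the quantity inside the absolute value in the lemma, and take $U=T(\mathbf Y^\varepsilon)-\varepsilon\kappa b^s-B$. By (3) and (7),

$$
\bar{\mathrm E}(U-z_\tau)^2=\bar{\mathrm E}(T-q)^2-B^2\le\frac{v_0}n+\delta+C\ell^{2s}-B^2.\tag{9}
$$

Comparing (8) and (9) gives $B^2\le\delta+C\ell^{2s}$. □

**Theorem 2.** *For every $\delta\ge0$ and every statistic $T$ with $\Delta(T;\mathcal M_s)\le\delta$,*

$$
\mathcal R(T;\mathcal M_s)\ge c\Big(\frac1{n\beta}+n^{-2s/(2s+1)}\Big).
$$

**Proof.** We may assume that $\mathcal R=\mathcal R(T;\mathcal M_s)$ is finite. Suppose first that $\delta\le n^{-2s/(2s+1)}$. Choose $C_2\ge1$ with $\kappa C_2^s\ge4C_1$, and let $b=C_2\beta$. Then $\ell\le b\le1$. By Lemma 3,

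$$
\bar{\mathrm E}[T(\mathbf Y^1)-T(\mathbf Y^0)]\ge\kappa b^s/2.\tag{10}
$$

By (6), (7), the Cauchy–Schwarz inequality, and $\varphi_\tau\le1$,

$$
\bar{\mathrm E}[T(\mathbf Y^1)-T(\mathbf Y^0)]\le\mathcal R^{1/2}\big(n\bar{\mathrm E}k_b(Z)^2\big)^{1/2}\le\kappa b^s(2nb\mathcal R)^{1/2}.\tag{11}
$$

Hence $\mathcal R\ge1/(8C_2n\beta)$.

For larger $\delta$, the second term in the theorem dominates the first. It thus remains to prove $\mathcal R\ge cn^{-2s/(2s+1)}$ for all $T$, which is the usual regression bound (Stone 1980). Take (5) with $Z$ standard normal, $\varepsilon=0$, $\varepsilon_0\in\{0,1\}$, $k=k_b$, and $b=n^{-1/(2s+1)}$. Both models belong to $\mathcal M_s$, and their sensitivities differ by $\kappa b^s$. The Kullback–Leibler divergence between the two laws of $(Y_i,D_i)_{i\le n}$ is $n\mathrm Ek_b(Z)^2/2\le\kappa^2$. Le Cam's two-point inequality gives $\mathcal R\ge cb^{2s}$. □

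**Remarks.** (1) Theorems 1 and 2 match for all $\delta$. Write the root-mean-square rate as $n^{-t/(2t+1)}$. Then $t=s$ for large $\delta$, $t=s-1/2$ for $\delta$ of order $1/n$, and $t=s-1$ for $\delta=0$. Thus, root-$n$ accuracy of the quantile estimate costs half an order of smoothness, and matching the sample quantile costs a whole order.

(2) If $\mathcal R=O(n^{-2s/(2s+1)})$, then Theorem 2 forces $\Delta\ge cn^{-2s/(2s+1)}$. In the worst case, a statistic with a rate-optimal derivative estimates the quantile no faster than it estimates the sensitivity.

## 5. A Lower Bound for Monotone Estimators

The models of §4 have fine structure near the quantile. For the statistics commonly used in practice, no such structure is needed.

Call $T$ *monotone equivariant* if it is nondecreasing in each argument and $T(y_1+t,\dots,y_n+t)=T(y)+t$. Value-at-risk itself has these properties. So do averages of batch quantiles, convex combinations of order statistics, and quantiles of empirical distributions smoothed by a nonnegative kernel. Wherever the gradient of such a statistic exists, it is a probability vector.

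Let $Z$ and $W$ be independent standard normal variables, and let $\psi(y)=\frac14(1-e^{-(y-z)^2})$. Let $\mathcal P$ be the family of linear portfolios

$$
h(\theta,X)=Z+\varepsilon\psi(Z)+\theta\,[\psi(Z)+W],\qquad-1\le\varepsilon\le1 .
$$

These models have the form (5), and $F(t;\theta)$ is infinitely differentiable. They lie in $\mathcal M_s$ for every $s$, with suitable $\rho$ and $M$. Each has $q=z$, $q'=0$, and $v=v_0$. In §§5 and 6 and the appendix,

$$\beta=(\delta+n^{-4/3})^{1/4}.$$

For a monotone equivariant $T$, put

$$
\omega_i=\partial_iT(\mathbf Y^\varepsilon),\qquad\mu(\varepsilon)=\mathrm E\sum_i\omega_i\psi(Z_i).
$$

The number $\mu(\varepsilon)$ measures how far from the quantile the gradient places its weight.

**Lemma 4.** *Suppose that $T$ is monotone equivariant and $\Delta(T;\mathcal P)\le\delta$. For each $\eta\in(0,1)$, there is an $\varepsilon$ such that*

$$
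\mu(\varepsilon)\le\frac{1+\eta}{1-\eta}\,\beta^2+C_\eta n^{-2/3}.
$$

*In particular, $\mu(\varepsilon)\le C\beta^2$ for some $\varepsilon$.*

**Proof.** Let $B(\varepsilon)=\mathrm ET(\mathbf Y^\varepsilon)-z$. By (6), $B$ is Lipschitz and nondecreasing, with $B'=\mu$ a.e.

We first bound the variance. Let $N=\sum_i1_{\{Z_i>z\}}$. For a Lipschitz function $H$, Hoeffding's covariance identity gives

$$\operatorname{Cov}(H(Z),1_{\{Z>z\}})=\int H'(t)\,[\Phi(t\wedge z)-\alpha\Phi(t)]\,dt.$$

Applying it in each coordinate, we obtain

$$
\operatorname{Cov}(T,N)=\mathrm E\sum_i\omega_i\Lambda(Z_i),\qquad
\Lambda(t)=(1+\varepsilon\psi'(t))\frac{\Phi(t\wedge z)-\alpha\Phi(t)}{\varphi(t)} .
$$

The function $\Lambda$ is nonnegative, is Lipschitz on $[z-1,z+1]$ uniformly in $\varepsilon$, and equals $\sigma^2/\varphi(z)$ at $z$. Also, $\psi(t)\ge c\min\{(t-z)^2,1\}$. Thus $\Lambda\ge\sigma^2/\varphi(z)-C\sqrt\psi$ everywhere. Jensen's inequality gives $\operatorname{Cov}(T,N)\ge\sigma^2/\varphi(z)-C\sqrt\mu$, and so

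$$
\operatorname{Var}T\ge\frac{\operatorname{Cov}(T,N)^2}{n\sigma^2}\ge\frac{v_0-C\sqrt\mu}n .
$$

By (3), the MSE of $T$ is at most $v_0/n+\beta^4$. Therefore,

$$
B(\varepsilon)^2\le\beta^4+\frac Cn\sqrt{B'(\varepsilon)}\quad\text{a.e.}\tag{12}
$$

Suppose that $B(1-\eta)>(1+\eta)\beta^2$. Then (12) and monotonicity give $B'\ge c_\eta n^2B^4$ a.e. on $[1-\eta,1]$. Integrating $-(B^{-3})'\ge3c_\eta n^2$ yields $B(1-\eta)^{-3}\ge3\eta c_\eta n^2$. Hence, in either case,

$$
B(1-\eta)\le(1+\eta)\beta^2+C_\eta n^{-2/3}.
$$

The function $\varepsilon\mapsto-B(-\varepsilon)$ is also nondecreasing and satisfies (12), so $-B(-1+\eta)$ obeys the same bound. Averaging $\mu=B'$ over $[-1+\eta,1-\eta]$ proves the first claim. The second follows because $n^{-2/3}\le\beta^2$. □

We state the next lemma for derivatives of all orders. Let $T^{(r)}$ and $q^{(r)}$ be the $r$th derivatives of the estimate and of the quantile with respect to $\theta$ at $0$. Constants may now depend on $r$.

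**Lemma 5.** *Let $r\ge1$. Let $T$ be monotone equivariant, and $r$ times continuously differentiable if $r\ge2$. There is a constant $c>0$ such that, if $0<a\le1$ and $\mu(\varepsilon)\le ca^2$, then in the model $\varepsilon$,*

$$
\mathrm E(T^{(r)}-q^{(r)})^2\ge\frac{c}{na^{2r-1}} .
$$

**Proof.** Condition on the $Z_i$ and the seed. Because $h$ is linear in $\theta$, $T^{(r)}$ is a polynomial of degree at most $r$ in $W_1,\dots,W_n$. The coefficient of $W_i^r$ is $\partial_i^rT$. Apply Bessel's inequality to the Hermite polynomials of degree $r$ in the individual $W_i$, which are mutually orthogonal and have squared norm $r!$. This gives

$$
\mathrm E(T^{(r)}-q^{(r)})^2\ge r!\sum_i\mathrm E(\partial_i^rT)^2.\tag{13}
$$

We may assume that the right side is finite.

The density $f$ of $Y$ is bounded above and away from zero on $[z-1,z+1]$, uniformly in $\varepsilon$. Let

$$
H(y)=\frac{(z-y)^{r-1}}{(r-1)!}\,\chi\Big(\frac{y-z}a\Big),\qquad\zeta=(-1)^{r-1}H^{(r-1)} .
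$$

Then $|\zeta|\le C$, $\zeta=1$ for $|y-z|\le a/2$, and $\zeta=0$ for $|y-z|>a$. If $|Y_i-z|>a/2$, then $|Z_i-z|\ge2a/5$, so $\psi(Z_i)/a^2$ is bounded away from zero. It follows that

$$\zeta(Y_i)/f(Y_i)\ge c_0-C\psi(Z_i)/a^2$$

for some $c_0>0$. Multiply by $\omega_i$, sum over $i$, and take expectations. If $c$ is small enough, then

$$
\frac{c_0}2\le\mathrm E\sum_i\partial_iT\,\frac{\zeta(Y_i)}{f(Y_i)}
=\mathrm E\sum_i\partial_i^rT\,\frac{H(Y_i)}{f(Y_i)}
\le\Big(\sum_i\mathrm E(\partial_i^rT)^2\Big)^{1/2}\Big(n\int\frac{H^2}f\Big)^{1/2}.
$$

The equality comes from $r-1$ integrations by parts in the $i$th coordinate. Since $\int H^2/f\le Ca^{2r-1}$, the lemma follows from (13). □

**Theorem 3.** *Let $\mathcal R^*(\delta)$ be the infimum of $\mathcal R(T;\mathcal P)$ over monotone equivariant statistics with $\Delta(T;\mathcal P)\le\delta$.*

*(a) For all $\delta\ge0$,*

$$c\Big(\frac1{n\beta}+n^{-4/5}\Big)\le\mathcal R^*(\delta)\le C\Big(\frac1{n\beta}+n^{-4/5}\Big).$$

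*(b) If $\delta=\delta_n$ satisfies $n^{4/3}\delta\to\infty$ and $n^{4/5}\delta\to0$, then*

$$\mathcal R^*(\delta)=\frac{3+o(1)}{10\sqrt5\,\varphi(z)\,n\,\delta^{1/4}} .$$

**Proof.** (a) Theorem 1 with $s=2$ gives the upper bound, because the Epanechnikov weights are nonnegative and sum to one.

If $\delta\le n^{-4/5}$, Lemmas 4 and 5 with $r=1$ and $a=C\beta$ give $\mathcal R\ge c/(n\beta)$. It remains to show $\mathcal R\ge cn^{-4/5}$ for all $\delta$. At $\varepsilon=0$, the bias of $T'$ is $\mu(0)$. If $\mu(0)>n^{-2/5}$, we are done. Otherwise, Lemma 5 applies with $a=Cn^{-1/5}$.

(b) Fix $\eta\in(0,1)$. By Lemma 4, for large $n$ some $\varepsilon$ has $\mu(\varepsilon)\le\lambda=(1+\eta)\sqrt\delta$. Let $H=(1-\psi/(5\lambda))_+$. Then $\mathrm E\sum_i\omega_iH(Z_i)\ge4/5$. Because $\psi(y)\sim(y-z)^2/4$ as $y\to z$,

$$
\mathrm EH(Z)^2\sim2\sqrt{5\lambda}\,\varphi(z)\int_{-1}^1(1-x^2)^2dx=\frac{32}{15}\sqrt{5\lambda}\,\varphi(z).
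$$

By (13) and the Cauchy–Schwarz inequality,

$$\mathcal R\ge\mathrm E\sum_i\omega_i^2\ge\frac{16/25}{n\,\mathrm EH(Z)^2}=\frac{3+o(1)}{10\sqrt{5\lambda}\,\varphi(z)\,n}.$$

For the upper bound, use the Epanechnikov weights with $b=(1-\eta)\sqrt{20}\,\varphi(z)\delta^{1/4}$, and let

$$T=z+\sum_jw_j\big[Y_{(j)}-\Phi^{-1}(p_j)\big].$$

Since $\int x^2K=1/5$, the quantity $B$ of Lemma 1 is

$$\varepsilon\sum_jw_j\psi(\Phi^{-1}(p_j))=(1+o(1))\frac{\varepsilon b^2}{20\varphi(z)^2}.$$

By (1), (3), and (4), $\Delta\le(1-\eta)^4\delta+o(\delta)\le\delta$. Since $\operatorname{Var}(D\mid Y)=1$ and $\int K^2=3/5$, Equation (2) gives

$$\mathcal R=\sum_jw_j^2+O(b^4+1/n)=\frac{3+o(1)}{5nb}.$$

Letting $\eta\downarrow0$ in both bounds completes the proof. □

## 6. Higher-Order Sensitivities

Newton-type methods also use the second derivative of the estimate.

**Theorem 4.** *Let $r\ge2$ and $0\le\delta\le n^{-4/5}$. If $T$ is monotone equivariant and $r$ times continuously differentiable, and $\Delta(T;\mathcal P)\le\delta$, then*

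$$
\sup_{\mathcal P}\mathrm E(T^{(r)}-q^{(r)})^2\ge\frac c{n\beta^{2r-1}} .
$$

*For $r=2$, some statistic satisfying these conditions attains the bound up to a constant factor.*

**Proof.** The lower bound follows from Lemmas 4 and 5 with $a=C\beta$. The appendix constructs the statistic for $r=2$. □

When $\delta=0$, we have $n\beta^3=1$. The inconsistency that Hong found in the first derivative of the sample quantile can thus be removed at no cost, but within this class it returns, in worst-case mean square, in the second derivative. When $\delta$ is of order $1/n$, the best rate of the second derivative is $n^{-1/8}$, and the worst-case MSE of the third grows at least as fast as $n^{1/4}$.

## 7. Discussions on the Error Criterion

Theorem 2 becomes false if the error of $T'$ is measured only in probability. The following example is in the spirit of the Lusin theorem for gradients (Alberti 1991).

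Let $T_1$ and $T_2$ be the statistics of Theorem 1 for $\delta=0$ and $\delta=1$. Let $\Gamma$ be the continuous function that equals $j$ on $[j,j+1-1/n]$ for each integer $j$ and is linear in between. With a seed $U$ that is uniform on $[0,1]$, put

$$
T=T_2+n^{-2}\big[\Gamma\big(n^2(T_1-T_2)+U\big)-U\big].
$$

Then $|T-T_1|\le n^{-2}$, so $\Delta(T;\mathcal M_s)\le-c\ell^{2s}+O(n^{-5/2})\le0$. Yet $T'=T_2'$ with probability at least $1-1/n$. The error required by Theorem 2 has been moved into rare, very large gradients.

Monotone equivariant statistics cannot do this on $\mathcal P$. Suppose that $\Delta(T;\mathcal P)\le\delta\le n^{-4/5}$, let $\beta$ be as in §5, and choose $\varepsilon$ with $\mu(\varepsilon)\le C_3\beta^2$. By Markov's inequality, each of the following events has probability at least $3/4$:

- The runs with $\psi(Z_i)\le8C_3\beta^2$ carry at least half of the total weight $\sum_i\omega_i$.
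- There are at most $Cn\beta$ such runs.

On their intersection, $\sum_i\omega_i^2\ge c/(n\beta)$. Given the $Z_i$ and the seed, $T'$ is normal with variance $\sum_i\omega_i^2$. Hence

$$
\Pr\big\{|T'-q'|\ge c(n\beta)^{-1/2}\big\}\ge1/4 .
$$

## 8. Conclusions

Under a uniform version of Hong's smoothness conditions, the rate $n^{-1/3}$ can be obtained by IPA with no loss in the quantile estimate, and no faster mean-square rate can. Root-$n$ accuracy of the quantile estimate permits $n^{-3/8}$ and no more. For monotone equivariant statistics, these limits persist on a smooth one-parameter family.

The bounds are worst-case bounds, and they concern derivatives of a statistic of the outputs at one parameter value. To obtain the rates $n^{-1/2}$ and $n^{-2/5}$ together over $\mathcal M_2$, a method must either estimate the value and the gradient separately, or build its quantile estimate from more than those outputs.

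## Appendix

We prove the upper bound in Theorem 4, using the smoothed quantile studied by Azzalini (1981) with a logistic kernel.

Let $L(x)=1/(1+e^{-x})$, and now let $K=L'=L(1-L)$. Note that $|K'|\le K$ and $|K''|\le K$. For $n^{-3/8}\le b\le n^{-1/5}$, let $T$ be the root $t$ of

$$
\hat F(t)=\frac1n\sum_iL\Big(\frac{t-Y_i}b\Big)=\alpha .
$$

This statistic is smooth and monotone equivariant. Put $d=(nb^3)^{-1/2}$, so that $b\le d\le n^{1/16}$ and $bd\to0$. For random variables, $O(\cdot)$ denotes a bound in $L^p$ for every fixed finite $p$, uniformly over $\mathcal P$.

*Kernel sums.* For $j=0,1,2$, define

$$
S_j(t)=\frac1{nb}\sum_iD_i^jK\Big(\frac{t-Y_i}b\Big),\qquad f_j(t)=f(t)\,\mathrm E[D^j\mid Y=t].
$$

The functions $f_j$ have bounded derivatives of all orders, $f_0(z)=\varphi(z)$, and $f_1(z)=0$. The mean of $S_j$ is the convolution of $f_j$ with $K(\cdot/b)/b$.

Rosenthal's inequality gives $S_j^{(i)}(t)-\mathrm ES_j^{(i)}(t)=O((nb^{2i+1})^{-1/2})$ for $i\le2$, uniformly in $t$. Bounding a supremum by the value at $z$ plus the integral of the absolute derivative, we obtain

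$$
\sup_{|t-z|\le b}|S_j(t)-f_j(z)|=O(b+bd),\qquad\sup_{|t-z|\le b}|S_j'(t)-f_j'(z)|=O(d).\tag{14}
$$

*Localization.* Let $q_b$ solve $\mathrm E\hat F(q_b)=\alpha$, and let $\bar f=\mathrm ES_0(q_b)$. Because $K$ is even, $q_b=z+O(b^2)$ and $\bar f=\varphi(z)+O(b^2)$. Put $A=\alpha-\hat F(q_b)$, which is $O(n^{-1/2})$.

Let $\Omega$ be the event that $S_0\ge\varphi(z)/2$ on $[z-b,z+b]$ and $|A|\le\varphi(z)b/4$. By Markov's inequality, $\Pr(\Omega^c)$ decays faster than any power of $n$. On $\Omega$, we have $|T-q_b|\le2|A|/\varphi(z)$ and $|T-z|\le b$.

Implicit differentiation gives, with all sums evaluated at $t=T$,

$$
T'=\frac{S_1}{S_0},\qquad T''=-\frac{S_2'-2T'S_1'+(T')^2S_0'}{S_0}.\tag{15}
$$

Because $|K'|\le K$, we always have $|T''|\le4\max_iD_i^2/b$. We also have $|T|\le\max_i|Y_i|+Cb$. By the Cauchy–Schwarz inequality, $\Omega^c$ therefore contributes negligibly to all moments below.

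*The second derivative.* For the model $Y+\theta D$, we have $\partial_\theta^2F(t;0)=f_2'(t)$. Since $q'=0$, differentiating $F(q_\alpha(\theta);\theta)=\alpha$ twice gives $q''=-f_2'(z)/f_0(z)$, as in Gouriéroux et al. (2000). By (14) and (15), $T'=O(b+bd)$. Because $b+bd\le2\min\{d,1\}$, the same equations give $T''-q''=O(d)$. Thus

$$
\mathrm E(T''-q'')^2\le C/(nb^3).\tag{16}
$$

*The quantile estimate.* Let $u=T-q_b$ and $R=S_0(q_b)-\bar f$. Then $u=O(n^{-1/2})$ and $R=O((nb)^{-1/2})$. Taylor's theorem and (14) give $A=u(\bar f+R)+O((1+d)/n)$. Substituting this relation once into the term $uR$, we get

$$
\bar fu=A-AR/\bar f+O((1+d)/n).
$$

Both $A$ and $R$ are averages of centered i.i.d. terms. The terms of $A$ are bounded, and those of $R$ have bounded first absolute moments. Hence $\mathrm E(AR)=O(1/n)$ and $\mathrm E(A^2R)=O(n^{-2})$. By Hölder's inequality, $\mathrm E(A^2R^2)=O(n^{-2}b^{-1})$. Therefore, $\mathrm Eu=O((1+d)/n)$ and

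$$
\bar f^2\,\mathrm Eu^2=\mathrm EA^2+O\big(n^{-2}b^{-1}+n^{-3/2}(1+d)\big)=\mathrm EA^2+o(b/n),
$$

where the last step uses $b\ge n^{-3/8}$. The identity $L^2=L-K$ gives $n\mathrm EA^2=\sigma^2-b\bar f$. It follows that

$$
\mathrm E(T-z)^2=\frac{v_0}n-(1+o(1))\frac b{n\varphi(z)}+O(b^4).
$$

By (3), $\Delta(T;\mathcal P)\le-cb/n+Cb^4$.

Finally, take $b=c_1\beta$ with $c_1$ small. This bandwidth lies in the permitted range, and $\Delta(T;\mathcal P)\le\delta$ as in the proof of Theorem 1. Equation (16) then gives the bound $C/(n\beta^3)$. □
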